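# Lossy Compression at Maximum Equivocation: Limits on the Speed of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto's problem of compressing a source $X$ while hiding a correlated source $Y$ is studied at the points where the equivocation is as large as the distortion permits. Polar codes are known to approach these points with a shortfall $O(2^{-n^\beta})$, $\beta<1/2$, at any fixed excess rate $\epsilon$. We bound the tradeoff between shortfall and excess rate for arbitrary codes, assuming finite alphabets and a regular optimal test channel. If $\epsilon\to0$ and $n\epsilon^2/\ln n\to\infty$, a shortfall $\exp\{-(1-o(1))n\epsilon^2/(2V)\}$ is achievable, where $V$ is a single-letter constant in which two standard deviations are subtracted. A converse shows that the order $n\epsilon^2$ is optimal whenever $V>0$. The constant is also optimal for additive sources and for an open set of binary sources. It can be smaller than the variance of the information density by any factor, so imitating the memoryless test channel can be far from optimal. At the same regular points, the exponent $1/2$ cannot be raised for polar codes that freeze a constant fraction of their symbols, and no code that compresses has zero shortfall.

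## I. Introduction

A party that releases a compressed version of its data may also reveal correlated data that it wishes to hide. Once the required fidelity is fixed, it is natural to ask for the least possible leakage, and then for the least rate that delivers it.

Yamamoto [1] determined the asymptotic tradeoff among rate, distortion and equivocation. Later work includes a strong converse [2] and a non-asymptotic upper bound on leakage [3], both under an excess-distortion criterion. Without a privacy constraint, and under regularity conditions, an excess rate of order $(\ln n)/n$ suffices to meet an average distortion exactly [4], [5]. Moderate deviations of the excess-distortion probability are treated in [6].

Mokhtarinezhad, Kliewer and Simeone [7] showed that polar codes approach every triple $(R^*,D^*,\Delta^*)$ of Yamamoto's region. For fixed $\epsilon>0$ and $\beta<1/2$, their codes satisfy

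$$R_n\le R^*+\epsilon,\qquad D_n\le D^*+O(2^{-n^\beta}),\qquad \Delta_n\ge\Delta^*-O(2^{-n^\beta}).\tag{1}$$

Their proof shows that the code imitates a memoryless test channel in variational distance.

We ask how far (1) can be improved at points of maximum equivocation that are regular in the sense of Definition 3. Regularity requires, in particular, that the channel from the reconstruction to $Y$ have linearly independent rows. The results are as follows.

- For every $\beta<1$, the error terms in (1) are attainable with $\epsilon=(\sqrt{2V\ln2}+o(1))\,n^{-(1-\beta)/2}$. The constant has the form $V=(\sigma_\alpha-\sigma_\gamma)^2+\sigma_g^2$.
- If $V>0$, every code needs an excess rate of this order. The constant is exact for additive sources (uniform $X$, independent additive noise, difference distortion) and for an open set of binary sources. In general we obtain a converse constant $0<\underline V\le V$, and the exact value is left open when the two differ.
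- Imitating the test channel costs the variance $V_\imath\ge V$ of the information density. For one doubly symmetric binary source $V_\imath\approx99V$, and for others $V=0<V_\imath$.
- Polar codes with a constant fraction of frozen symbols cannot attain (1) with $\beta>1/2$, whatever the encoder. No code of rate below $\ln|\hat{\mathcal X}|$ removes both error terms.

The subtraction in $V$ arises because optimality constrains the pairs $(X^n,Y^n)$ and $(Y^n,\hat X^n)$ but leaves freedom in how they are joined. The encoder can make their fluctuations cancel.

Several ingredients have precedents in other problems. A difference of standard deviations governs the conversion of one distribution into another [8], [9], and its vanishing is called resonance in [9]. Couplings of types underlie Yu's analysis of Strassen's transport problem [10]. Channel synthesis is known to be suboptimal for output-constrained coding [11], and the variance of the information density is familiar from channel resolvability [12]. To our knowledge, the tradeoff studied here has not been determined before for Yamamoto's problem.

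*Notation:* Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $1/0=\infty$. The set of sequences of type $J$ is $T(J)$. Subscripts on $\mathbb E$, $H$ and $I$ identify the underlying pmf. Standard bounds on type classes [13] are used without comment.

## II. System Model and Preliminary Results

The pairs $(X_i,Y_i)$ are i.i.d. with pmf $Q$ on a finite set $\mathcal X\times\mathcal Y$. The reconstruction alphabet $\hat{\mathcal X}$ is finite, and $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is the distortion measure.

**Definition 1 (Code).** An $(n,R)$ code has at most $e^{nR}$ messages. A possibly randomized encoder maps $(X^n,Y^n)$ to a message $M$, and the decoder outputs $\hat X^n=\hat x^n(M)$. The distortion and equivocation are $D_n=\frac1n\sum_i\mathbb E\,d(X_i,\hat X_i)$ and $\Delta_n=\frac1nH(Y^n|M)$.

Fix a pmf $P(x,y,\hat x)$ with marginal $Q$. Single-letter quantities refer to $P$ unless stated otherwise. By [1], the triple

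$$R^*=I(XY;\hat X),\qquad D^*=\mathbb E\,d(X,\hat X),\qquad\Delta^*=H(Y|\hat X)\tag{2}$$

is asymptotically achievable.

**Definition 2 (Shortfall).** The shortfall of a code is

$$\delta=n\max\{D_n-D^*,\ \Delta^*-\Delta_n\}.\tag{3}$$

Its infimum over all $(n,R)$ codes is denoted by $\delta_n(R)$.

*Remark 1.* Suppose that another pmf has both smaller distortion and larger equivocation than $P$. Mixing a little of it into $P$ and applying [1] removes the error terms from (1) for large $n$. These terms therefore matter only on the boundary of the distortion-equivocation region.

Let $\mathcal S$ be the support of $P$, and put $W(y|\hat x)=P(y|\hat x)$. On $\mathcal S$, define the information density $\imath(x,y,\hat x)=\ln\frac{P(x,y|\hat x)}{Q(x,y)}$.

**Definition 3 (Regular pmf).** The pmf $P$ is regular if the following hold.

- **(R1)** $P(y,\hat x)>0$ for all $y,\hat x$, and the vectors $W(\cdot|\hat x)$ are linearly independent.
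- **(R2)** There is $\lambda>0$ such that, whenever $Q(x,y)>0$, we have $(x,y,\hat x)\in\mathcal S$ if and only if $\hat x$ minimizes $\ln W(y|\hat x)+\lambda d(x,\hat x)$.
- **(R3)** On $\mathcal S$, we have $\imath=\alpha_0(x,y)+\gamma_0(y,\hat x)$ for some functions $\alpha_0,\gamma_0$.

Condition (R2) is the Kuhn–Tucker condition for maximum equivocation, with strict complementarity. Condition (R3) is the corresponding condition for minimum rate. **From now on, $P$ is regular.**

### A. Preliminaries

Let $\phi(x,y)$ be the minimum in (R2), and define

$$c(x,y,\hat x)=\ln W(y|\hat x)+\lambda d(x,\hat x)-\phi(x,y).\tag{4}$$

For $Q(x,y)>0$, this function is nonnegative and vanishes exactly on $\mathcal S$. Averaging under $P$ gives $\mathbb E\phi=\lambda D^*-\Delta^*$.

**Lemma 1.** *For any code, let $P^e$ be the pmf of $(M,Y^n)$, and let $\tilde P(m,y^n)=P^e(m)W^n(y^n|\hat x^n(m))$. Then*

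$$\Lambda\triangleq n(\Delta^*-\Delta_n)+\lambda n(D_n-D^*)=D(P^e\|\tilde P)+\sum_i\mathbb E\,c(X_i,Y_i,\hat X_i).\tag{5}$$

*In particular, $0\le\Lambda\le(1+\lambda)\delta$.*

*Proof:* The divergence equals $-n\Delta_n-\sum_i\mathbb E\ln W(Y_i|\hat X_i)$. Add the expectations of (4) over the $n$ coordinates. ∎

*Remark 2.* Let $P'$ have marginal $Q$, distortion at most $D^*$ and equivocation at least $\Delta^*$. Lemma 1 with $n=1$ shows that $P'$ is supported on $\mathcal S$ and has the same channel $W$. By (R1), it has the same $(Y,\hat X)$ marginal. Then (R3) gives $I_{P'}(XY;\hat X)=R^*+D(P'\|P)$. Thus $\Delta^*$ is the largest equivocation at distortion $D^*$, and $P$ is the unique pmf of least rate that attains it.

Regard each $(x,y,\hat x)\in\mathcal S$ as an edge of a bipartite graph, joining the left vertex $(x,y)$ to the right vertex $(y,\hat x)$. Let $C$ be the connected component containing $(X,Y,\hat X)$. This is the Gács–Körner common part [14] of the two pairs. It is a function of either pair, and it determines $Y$.

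Put $\alpha=\alpha_0-\mathbb E[\alpha_0|C]$, $\gamma=\gamma_0-\mathbb E[\gamma_0|C]$ and $g=\mathbb E[\imath|C]-R^*$. Then

$$\imath-R^*=\alpha(X,Y)+\gamma(Y,\hat X)+g(C)\quad\text{on }\mathcal S.\tag{6}$$

Two choices of $\alpha_0$ differ by a function of $C$, so $\alpha,\gamma,g$ are unique. Let $\sigma_\alpha,\sigma_\gamma,\sigma_g$ be their standard deviations, and define

$$V=(\sigma_\alpha-\sigma_\gamma)^2+\sigma_g^2,\qquad V_\imath=\operatorname{Var}\imath.\tag{7}$$

The converse uses one more constant. For real $\theta$, view $\alpha_\theta=\alpha+(1-\theta)g$ as a function of $(x,y)$, and $\gamma_\theta=\gamma+\theta g$ as a function of $(y,\hat x)$. By (R1), there is a function $f_\theta(y)$ with $\mathbb E[f_\theta(Y)|\hat X]=\mathbb E[\gamma_\theta|\hat X]$. Choose one of least variance, put $v_\theta=\max\{0,\operatorname{Var}f_\theta-\operatorname{Var}\gamma_\theta\}$, and define

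$$\underline V=\sup_\theta\Big(\sqrt{\operatorname{Var}\alpha_\theta+v_\theta}-\sqrt{\operatorname{Var}\gamma_\theta+v_\theta}\Big)^2.\tag{8}$$

We call the source *additive* if all three alphabets are one abelian group, $X$ is uniform, $Y-X$ is independent of $X$, and $d$ depends only on $x-\hat x$.

**Lemma 2.** *We have $\underline V\le V\le V_\imath$. Moreover, $\underline V>0$ if $V>0$, and $V<V_\imath$ if $\sigma_\alpha\sigma_\gamma>0$. The equality $\underline V=V$ holds in each of these cases:*

*(a) $\sigma_\alpha\ne\sigma_\gamma$ and $v_{\theta^*}=0$, where $\theta^*=\sigma_\gamma/(\sigma_\gamma-\sigma_\alpha)$;*

*(b) the source is additive.*

*Proof:* The standard deviations of $\alpha_\theta$ and $\gamma_\theta$ are the lengths of the plane vectors $(\sigma_\alpha,(\theta-1)\sigma_g)$ and $(\sigma_\gamma,\theta\sigma_g)$. These vectors are at distance $\sqrt V$, so their lengths differ by at most $\sqrt V$. This bound is attained at $\theta^*$ if $\sigma_\alpha\neq\sigma_\gamma$, and is approached as $\theta\to\infty$ otherwise. Adding $v_\theta$ under both roots neither enlarges the difference nor makes a nonzero difference vanish. This proves (a) and the first two claims about $\underline V$.

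Next, $V_\imath-V=2(\sigma_\alpha\sigma_\gamma+\mathbb E\alpha\gamma)\ge0$. If $\sigma_\alpha\sigma_\gamma>0$, equality would make $\alpha$ a fixed multiple of $\gamma$ on every edge. Then $\alpha$ would be a function of $C$, hence zero, which is a contradiction.

In case (b), translating all three coordinates by one group element preserves (2), so it preserves $P$ by Remark 2. By uniqueness in (6), it preserves $\gamma$ and $g$ as well. Hence $\mathbb E[\gamma_\theta|\hat X]$ is constant, and $v_\theta=0$ for every $\theta$. ∎

Unless stated otherwise, $\epsilon=\epsilon_n>0$ is a sequence such that

$$\epsilon\to0,\qquad s\triangleq n\epsilon^2\to\infty,\qquad R=R^*+\epsilon.$$

Note that $n\epsilon=\omega(s)$.

Consider a variable $\Xi=(\xi_1+\dots+\xi_n+\zeta)/(n\epsilon)$ with independent summands. The $\xi_i$ have zero mean and are bounded by a constant, and their laws may depend on $n$. The last term is $\zeta\sim\mathcal N(0,nv)$ with $v\ge0$ fixed. We say that $\Xi$ has *spread* $\tau\ge0$ if $v+\frac1n\sum_i\operatorname{Var}\xi_i\to\tau^2$. The following form of the moderate deviation principle is proved in the Appendix.

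**Lemma 3.** *Let $\Xi$ have spread $\tau$, and let $\Gamma\sim\mathcal N(0,1/s)$.*

*(a) For each $t>0$, $\ -s^{-1}\ln\Pr[\pm\Xi\ge t]\to t^2/(2\tau^2)$.*

*(b) There is a function $h=h_n$ such that $h(\Gamma)$ has the law of $\Xi$, and $\Pr[|h(\Gamma)-\tau\Gamma|>\eta]=e^{-\omega(s)}$ for each $\eta>0$.*

*Both statements are uniform over families with a common bound on the $\xi_i$ and uniformly converging variances.*

## III. Speed of Convergence

### A. Lossy source coding via coupled types

The encoder first selects a joint type and then looks for a codeword that realizes it. The type is chosen so that the contributions of $\alpha$ and $\gamma$ in (6) oppose each other.

**Lemma 4.** *Fix $\eta\in(0,1/3)$, and let $\rho=\epsilon^{2/3}$. There are a constant $K$ and a random joint type $J$ on $\mathcal X\times\mathcal Y\times\hat{\mathcal X}$ with the following properties.*

*(a) $J_{XY}$ and $J_{Y\hat X}$ are distributed as the types of $n$ i.i.d. samples from $Q$ and from $P_{Y\hat X}$, respectively.*

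*(b) Call $J$ good if it is supported on $\mathcal S$, $\|J-P\|\le K\rho$, and $I_J(XY;\hat X)\le R^*+(1-\eta)\epsilon$. The probability $\pi_n$ that $J$ is not good satisfies*

$$\liminf_{n\to\infty}\,-s^{-1}\ln\pi_n\ge(1-3\eta)^2/(2V).\tag{9}$$

*Proof:* Draw $C^n$ i.i.d., and draw $\Gamma\sim\mathcal N(0,1/s)$ independently. Given $C^n$, consider

$$\frac1{n\epsilon}\sum_i\alpha(X_i,Y_i)\ \text{ under }\prod_iP(x_i,y_i|C_i),\qquad\frac1{n\epsilon}\sum_i\gamma(Y_i,\hat X_i)\ \text{ under }\prod_iP(y_i,\hat x_i|C_i).$$

Let $h$ and $h'$ be the quantile maps that realize these two laws as functions of $\Gamma$, as in Lemma 3(b). Sample the first product law conditioned on its sum being $h(\Gamma)$, and the second conditioned on its sum being $h'(-\Gamma)$.

Averaging over $\Gamma$ removes the conditioning, so each sequence of pairs is i.i.d. The two sequences share $Y^n$, because $C$ determines $Y$. Their joint type $J^0$ therefore satisfies (a), although it need not be supported on $\mathcal S$.

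By Hoeffding's inequality, both marginals in (a) are within $\rho$ of their means, except with probability $e^{-\omega(s)}$. On the exceptional event, set $J=J^0$.

Otherwise, fix a spanning forest of the bipartite graph, and set $nJ=\lfloor nP\rfloor$ on the edges outside it. Solve for the forest edges, starting from the leaves, so that $J$ has the same two marginals as $J^0$. A solution exists because the left and right totals agree in each component. It has integer counts and depends linearly on the prescribed values. Hence $\|J-P\|=O(\rho+1/n)=O(\rho)$, and $J$ is nonnegative for large $n$.

For this $J$, we have $I_J(XY;\hat X)\le\mathbb E_J\imath+D(J\|P)$ and $D(J\|P)=O(\rho^2)=o(\epsilon)$. By (6), $\mathbb E_J\imath$ depends only on the two marginals. Thus

$$\frac{I_J(XY;\hat X)-R^*}{\epsilon}\le h(\Gamma)+h'(-\Gamma)+\frac1{n\epsilon}\sum_ig(C_i)+o(1).\tag{10}$$

Over all $C^n$ with type within $\rho$ of its mean, the two conditional sums have spreads $\sigma_\alpha$ and $\sigma_\gamma$, uniformly. By Lemma 3(b), except with probability $e^{-\omega(s)}$, the right side of (10) is within $2\eta$ of

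$$(\sigma_\alpha-\sigma_\gamma)\Gamma+\frac1{n\epsilon}\sum_ig(C_i).$$

This variable has spread $\sqrt V$. Lemma 3(a) with $t=1-3\eta$ gives (9). ∎

*Codebook.* For each type on $\hat{\mathcal X}$, draw a subcode of $N=\lfloor e^{nR}/(n+1)^{|\hat{\mathcal X}|}\rfloor$ words, independently and uniformly from that type class. The messages are the indices of all these words.

For good $J$ and $(x^n,y^n)\in T(J_{XY})$, let $L_J(x^n,y^n)$ be the set of messages whose word has joint type $J$ with $(x^n,y^n)$. Its size is binomial, with mean

$$\mu_J=\frac{N\,|T(J)|}{|T(J_{XY})|\,|T(J_{\hat X})|}\ge e^{\eta n\epsilon/2}$$

for large $n$. Put $\chi=e^{-\eta n\epsilon/8}$. By the Chernoff bound, the inequality

$$\big||L_J(x^n,y^n)|-\mu_J\big|\le\chi\mu_J\tag{11}$$

fails with probability at most $2\exp(-e^{\eta n\epsilon/4}/3)$. There are $e^{O(n)}$ choices of $(J,x^n,y^n)$, and $n\epsilon\ge\sqrt n$ for large $n$. We can therefore fix a codebook for which (11) always holds.

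*Encoder.* The encoder draws $J$ from its conditional law given that $J_{XY}$ is the type of the source word. If $J$ is good, it sends a uniform element of $L_J(x^n,y^n)$. Otherwise it sends a fixed message.

### B. Achievability and converse

**Proposition 1.** *Let $P$ be regular, $\epsilon\to0$ and $n\epsilon^2/\ln n\to\infty$. Then*

$$\liminf_{n\to\infty}\frac{-\ln\delta_n(R^*+\epsilon)}{n\epsilon^2}\ge\frac1{2V}.\tag{12}$$

*If $H(X|Y,\hat X)>0$, deterministic encoders suffice.*

*Proof:* Use the code above, and fix $0<E<(1-3\eta)^2/(2V)$. We compare the code with an ideal experiment. Draw $J$, draw $M$ uniformly from the subcode of type $J_{\hat X}$, and draw $(X^n,Y^n)$ uniformly among the words having joint type $J$ with $\hat x^n(M)$. Let $P^\circ$ be the resulting pmf of $(M,Y^n)$.

Given $(J,M)$, the word $Y^n$ is uniform on its conditional type class. By Lemma 4(a), the law of $J_{Y\hat X}$ given $M$ is the one induced by $W^n$. Hence $P^\circ(y^n|m)=W^n(y^n|\hat x^n(m))$. Since $\mathbb EJ_{Y\hat X}=P_{Y\hat X}$, it follows that

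$$H_{P^\circ}(Y^n|M)=-\sum_i\mathbb E_{P^\circ}\ln W(Y_i|\hat X_i)=n\Delta^*.\tag{13}$$

The type $J$ has the same law in both experiments. Given a good $J$, a source word and a message in its list have joint probability $1/(|T(J_{XY})|\,|L_J|)$ under the code. In the ideal experiment this probability is $1/(|T(J_{XY})|\,\mu_J)$. By (9) and (11),

$$t\triangleq\|P^e-P^\circ\|+\Pr[(X_i,Y_i,\hat X_i)\notin\mathcal S\text{ for some }i]\le\chi+3\pi_n=O(e^{-Es}).$$

Two pmfs on $k$ points at distance $u\le1/2$ have entropies within $u\ln(k/u)$ of each other [13, Lemma 2.7]. Applying this to $(M,Y^n)$ and to $M$ gives $n|\Delta_n-\Delta^*|=O(ne^{-Es})$. Moreover, (4) and (13) give

$$\lambda n(D_n-D^*)=\sum_i\mathbb E\,c(X_i,Y_i,\hat X_i)+(\mathbb E_{P^\circ}-\mathbb E_{P^e})\sum_i\ln W(Y_i|\hat X_i)=O(nt).$$

Thus $\delta=O(ne^{-Es})$. Since $\ln n=o(s)$, (12) follows by letting $E$ approach its bound and $\eta\to0$.

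We remove the randomization by sampling the encoder in advance; see [15] for a related result. For each source word, independently draw and fix the encoder's choice of $(J,M)$.

Let $Z(J,m,y^n)$ be the resulting probability of $(J,m,y^n)$. Its mean is the corresponding probability under the randomized encoder. It is a sum of independent nonnegative terms, each at most $1/|T(J_{XY})|$, so $\operatorname{Var}Z\le\mathbb EZ/|T(J_{XY})|$. For good $J$, at most $e^{nR+nH_J(Y|\hat X)}$ pairs $(m,y^n)$ can occur. By the Cauchy–Schwarz inequality,

$$\sum_{m,y^n}\mathbb E|Z-\mathbb EZ|\le\left(\frac{e^{nR+nH_J(Y|\hat X)}}{|T(J_{XY})|}\right)^{1/2}=e^{-n(H(X|Y,\hat X)-o(1))/2}.$$

There are polynomially many types, and those that are not good contribute at most $2\pi_n$ in total. If $H(X|Y,\hat X)>0$, the mean of $t$ over the sampled encoders is therefore $O(e^{-Es})$. Some deterministic encoder attains this bound, and the estimates above apply to it. ∎

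**Proposition 2.** *Let $P$ be regular, $\epsilon\to0$ and $n\epsilon^2\to\infty$. Then*

$$\limsup_{n\to\infty}\frac{-\ln\delta_n(R^*+\epsilon)}{n\epsilon^2}\le\frac1{2\underline V}.\tag{14}$$

*Proof:* Fix $\theta$, and let

$$a=\sqrt{\operatorname{Var}\alpha_\theta+v_\theta},\qquad b=\sqrt{\operatorname{Var}\gamma_\theta+v_\theta}.$$

We may assume that $a\ne b$. By Lemma 1, it suffices to rule out codes with $\Lambda\le e^{-Es}$ for infinitely many $n$, where $E>1/(2(a-b)^2)$. Suppose that such codes exist. We write $\nu_n$ for any term that is $O(e^{-Es})$.

Let $\zeta\sim\mathcal N(0,nv_\theta)$ and $\zeta'\sim\mathcal N(0,n(b^2-\operatorname{Var}f_\theta))$ be independent of everything else. The second variance is nonnegative by the choice of $v_\theta$. Define

$$A=\frac{\sum_i\alpha_\theta(X_i,Y_i)-\zeta}{n\epsilon},\qquad B=\frac{\sum_i\gamma_\theta(Y_i,\hat X_i)+\zeta}{n\epsilon},\qquad F=\frac{\sum_if_\theta(Y_i)+\zeta'}{n\epsilon}.$$

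The laws of $A$ and $F$ do not depend on the code, and their spreads are $a$ and $b$.

*Step 1: the rate bounds $A+B$.* Fix $\eta>0$. Let $\mathcal E$ be the event that all $n$ triples lie in $\mathcal S$ and $\sum_i\imath(X_i,Y_i,\hat X_i)>nR+\eta n\epsilon$. On $\mathcal S^n$,

$$Q^n(x^n,y^n)=P^n(x^n,y^n|\hat x^n)\,e^{-\sum_i\imath(x_i,y_i,\hat x_i)}.$$

The source words that satisfy $\mathcal E$ with a given codeword thus have probability at most $e^{-nR-\eta n\epsilon}$. A union bound shows that every $(n,R)$ code satisfies

$$\Pr[\mathcal E]\le e^{-\eta n\epsilon}=e^{-\omega(s)}.\tag{15}$$

By (5), some triple lies outside $\mathcal S$ with probability $O(\Lambda)$. Together with (6), this gives

$$\Pr[A+B>1+\eta]\le\nu_n.\tag{16}$$

*Step 2: the codeword has a typical type.* Divergence dominates $\sum(\sqrt{P^e}-\sqrt{\tilde P})^2$. By (5), every event $\mathcal A$ determined by $(M,Y^n,\zeta,\zeta')$ therefore satisfies

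$$P^e(\mathcal A)\le2\tilde P(\mathcal A)+2\Lambda,\qquad\tilde P(\mathcal A)\le2P^e(\mathcal A)+2\Lambda.\tag{17}$$

Call $m$ typical if the type of $\hat x^n(m)$ is within $\sqrt\epsilon$ of $P_{\hat X}$. If $m$ is not typical, (R1) implies that the mean type of $Y^n$ under $\tilde P(\cdot|m)$ is at distance at least $k\sqrt\epsilon$ from $Q_Y$, for a constant $k>0$. By Chebyshev's inequality, the type itself is then at distance at least $k\sqrt\epsilon/2$ with probability at least $1/2$.

Under $P^e$, the word $Y^n$ is i.i.d., and such a deviation has probability $e^{-\Omega(n\epsilon)}$. By (17), $M$ is typical except with probability $\nu_n$.

*Step 3: $B$ has the tails of $F$.* Condition on a typical $m$ under $\tilde P$. The letters $Y_i$ are then independent, and $B$ and $F$ have the same mean by the definition of $f_\theta$. After this mean is subtracted, both have spread

$$\tau=\sqrt{b^2-\operatorname{Var}\mathbb E[\gamma_\theta|\hat X]},$$

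uniformly in $m$. By Lemma 3(b), their conditional laws can be coupled so that they differ by at most $\eta$, except with probability $e^{-\omega(s)}$. Average over $m$ and apply (17) twice. For every real $t$, the actual code satisfies

$$\Pr[-B\ge t+\eta]\le4\Pr[-F\ge t]+\nu_n,\qquad\Pr[F\ge t+\eta]\le4\Pr[B\ge t]+\nu_n.\tag{18}$$

*Step 4: the tails cannot cancel.* Choose $z$ with $1/|a-b|<z<\sqrt{2E}$, and then $\eta$ with $1+2\eta<|a-b|z$. If $a>b$, then (16) and (18) give

$$\Pr[A\ge az]\le\Pr[-B\ge az-1-\eta]+\nu_n\le4\Pr[-F\ge az-1-2\eta]+\nu_n.$$

By Lemma 3(a), the left side is $e^{-s(z^2/2+o(1))}$. The right side has a strictly larger exponent, since $az-1-2\eta>bz$ and $E>z^2/2$. This is a contradiction. If $b>a$, the same contradiction follows from

$$\Pr[F\ge bz]\le4\Pr[B\ge bz-\eta]+\nu_n\le4\Pr[-A\ge bz-1-2\eta]+\nu_n.$$

Optimizing over $\theta$ proves (14). ∎

We now express these bounds in the terms of (1).

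**Proposition 3.** *Let $P$ be regular with $V>0$, so that $\underline V>0$.*

*(a) For $0<\beta<1$, let $\epsilon_n(\beta)=\inf\{\epsilon:\delta_n(R^*+\epsilon)\le2^{-n^\beta}\}$. Then*

$$\sqrt{2\underline V\ln2}-o(1)\le n^{(1-\beta)/2}\,\epsilon_n(\beta)\le\sqrt{2V\ln2}+o(1).$$

*(b) For fixed $\epsilon$, the lower and upper limits of $-n^{-1}\ln\delta_n(R^*+\epsilon)$ lie between $(1-o(1))\epsilon^2/(2V)$ and $(1+o(1))\epsilon^2/(2\underline V)$, where $o(1)\to0$ as $\epsilon\downarrow0$.*

*The bounds match in both cases of Lemma 2.*

*Proof:* For (a), apply Propositions 1 and 2 with $\epsilon$ a constant multiple of $n^{-(1-\beta)/2}$, and use the monotonicity of $\delta_n(R)$ in $R$. If (b) failed along some $\epsilon_j\downarrow0$, we could choose increasing blocklengths $n_j$ that witness the failure and satisfy $n_j\epsilon_j^2/\ln n_j\to\infty$. The sequence equal to $\epsilon_j$ for $n_j\le n<n_{j+1}$ would contradict (12) or (14). ∎

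### C. Limits of test channel imitation and of polar codes

The analysis in [7] passes through the variational distance from $P^n$. That distance is governed by $V_\imath$.

**Proposition 4.** *Let $V_\imath>0$, $\epsilon\to0$ and $n\epsilon^2\to\infty$. For every $(n,R^*+\epsilon)$ code, the law of $(X^n,Y^n,\hat X^n)$ is at distance at least $\exp\{-(1+o(1))n\epsilon^2/(2V_\imath)\}$ from $P^n$.*

*Proof:* By (15), the event $\mathcal E$ has probability $e^{-\omega(s)}$ under the code. By Lemma 3(a), it has probability $\exp\{-s((1+\eta)^2/(2V_\imath)+o(1))\}$ under $P^n$. Let $\eta\to0$. ∎

Thus, when $V>0$, reaching distance $2^{-n^\beta}$ takes asymptotically at least $\sqrt{V_\imath/V}$ times the excess rate needed for shortfall $2^{-n^\beta}$.

The next bound depends only on the set of codewords. For $n=2^k$ and $|\hat{\mathcal X}|$ prime, let $G_n$ be the $k$-th Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. An entry of $\hat x^nG_n$ is *frozen* if it is the same for all codewords.

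**Proposition 5.** *For regular $P$, there is a constant $K'$ with the following property. If some pattern on $\ell\ge1$ fixed coordinates occurs in no codeword, then $\delta\ge\Lambda/(1+\lambda)\ge e^{-K'\ell}$. Consequently:*

*(a) $\delta_n(R)\ge e^{-K'n}$ for every $R<\ln|\hat{\mathcal X}|$;*

*(b) if a constant fraction of the entries of $\hat x^nG_n$ is frozen, then $\delta\ge\exp(-n^{1/2+o(1)})$, for every encoder and all frozen values.*

*Proof:* By (R1), for each letter $z$ there is a function $\psi_z$ with $\sum_yW(y|\hat x)\psi_z(y)=\mathbf 1\{\hat x=z\}$. Its mean under $Q_Y$ is $P_{\hat X}(z)$.

Let $(z_i)$ be the missing pattern, and let $\Psi=\prod_i\psi_{z_i}(Y_i)$, the product being over its $\ell$ coordinates. The mean of $\Psi$ is zero under $\tilde P$, and is $\prod_iP_{\hat X}(z_i)$ under $P^e$. Hence

$$\|P^e-\tilde P\|\ge\left(\frac{\min_zP_{\hat X}(z)}{\max_{z,y}|\psi_z(y)|}\right)^\ell.$$

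Pinsker's inequality and (5) prove the first claim. Part (a) is the case $\ell=n$.

Part (b) uses the weight count behind the minimum distance bound for polar codes [16]. Exactly $\binom kj$ columns of $G_n$ have weight $2^j$. By Chebyshev's inequality, any constant fraction of the columns includes one of weight at most $2^{k/2+O(\sqrt k)}=n^{1/2+o(1)}$. Freezing the corresponding entry excludes a pattern on the support of that column. ∎

*Remark 3.* Part (b) also holds with $G_n^{-1}$, which has the same zero pattern. Since $\Lambda$ is affine in $(D_n,\Delta_n)$, the bound persists under the averaging and time sharing over frozen vectors used in [7].

*Remark 4 (Binary sources).* Let $Q$ be positive on $\{0,1\}^2$, let $d$ be the Hamming distortion, and write $\bar y=1-y$. Let $W$ be the binary symmetric channel with crossover probability $\kappa<1/2$, and let $w$ solve $wW=Q_Y$. Define $P$ by

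$$P(\bar y,y,\bar y)=Q(\bar y,y),\qquad P(y,y,y)=(1-\kappa)w(y),\qquad P(y,y,\bar y)=\kappa w(\bar y)-Q(\bar y,y),$$

with the remaining entries zero. Whenever these six numbers are positive, $P$ is regular. Indeed, (R2) holds with $\lambda=\ln\frac{1-\kappa}\kappa$, and (R3) holds because the graph consists of two paths. Here $C=Y$, $D^*=\kappa-\Pr[X\ne Y]$ and $H(X|Y,\hat X)>0$.

*Remark 5 (The doubly symmetric source).* Let $X$ be uniform, and let $Y$ be its output through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Remark 4 covers every distortion $0<D<1/2-p$, with $\kappa=p+D$. Up to an additive constant,

$$\imath=\mathbf 1\{X\ne Y\}\ln\frac{1-p}D-\mathbf 1\{Y\ne\hat X\}\ln\frac{1-\kappa}D,$$

and $g=0$. Writing $u(t)=\sqrt{t(1-t)}\,\ln\frac{1-t}D$, we obtain

$$\underline V=V=(u(\kappa)-u(p))^2,\qquad V_\imath=u(p)^2+u(\kappa)^2-2p(1-\kappa)\ln\frac{1-p}D\ln\frac{1-\kappa}D.$$

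For $p=0.2$ and $D=0.1$, these values are $V\approx0.00359$ and $V_\imath\approx0.354$. Imitating the test channel then takes about ten times the optimal excess rate.

For every $p$, there is a distortion at which $V=0$. For small $D$, the function $u$ increases on $[p,\kappa]$, so $u(\kappa)>u(p)$. At $D=1/2-p$, put $r=2D$. Then $2u(\kappa)=\ln\frac1r$ and $2u(p)=\sqrt{1-r^2}\ln\frac{1+r}r$. Here $u(\kappa)<u(p)$, because

$$(1-\sqrt{1-r^2})\ln\frac1r\le r(1-r)<r\sqrt{\frac{1-r}{1+r}}\le\sqrt{1-r^2}\,\ln(1+r).$$

By continuity, $V$ vanishes at an intermediate distortion. There Proposition 1 gives a shortfall $e^{-\omega(n\epsilon^2)}$, although $V_\imath>0$.

Finally, at a doubly symmetric point with $V>0$, we have $\sigma_\alpha\ne\sigma_\gamma$ and $\operatorname{Var}f_{\theta^*}=0<\operatorname{Var}\gamma_{\theta^*}$. These quantities are continuous in $(Q,\kappa)$. By Lemma 2(a), the constant $V$ is therefore exact for all sufficiently close binary sources, including asymmetric ones.

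## References

[1] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

[2] N. Shinohara and H. Yagi, "Utility–privacy trade-offs with limited leakage for encoder," *Entropy*, vol. 25, no. 6, art. 921, 2023.

[3] S. Saito and T. Matsushima, "Upper bound on privacy-utility tradeoff allowing positive excess distortion probability," *IEICE Trans. Fundamentals*, vol. E105-A, no. 3, 2022.

[4] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[5] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[6] V. Y. F. Tan, "Moderate-deviations of lossy source coding for discrete and Gaussian sources," in *Proc. IEEE ISIT*, 2012.

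[7] F. Mokhtarinezhad, J. Kliewer, and O. Simeone, "Lossy compression with privacy constraints: Optimality of polar codes," arXiv:1504.05616, 2015.

[8] W. Kumagai and M. Hayashi, "Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[9] C. T. Chubb, M. Tomamichel, and K. Korzekwa, "Moderate deviation analysis of majorisation-based resource interconversion," arXiv:1809.07778, 2018.

[10] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051, 2019.

[11] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," arXiv:1411.5767, 2014.

[12] S. Watanabe and M. Hayashi, "Strong converse and second-order asymptotics of channel resolvability," in *Proc. IEEE ISIT*, 2014.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

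[14] P. Gács and J. Körner, "Common information is far less than mutual information," *Problems of Control and Information Theory*, vol. 2, no. 2, 1973.

[15] Y. Hamdi, A. B. Wagner, and D. Gündüz, "The rate-distortion-perception trade-off: The role of private randomness," arXiv:2404.01111, 2024.

[16] N. Hussami, S. B. Korada, and R. Urbanke, "Performance of polar codes for channel and source coding," in *Proc. IEEE ISIT*, 2009.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix

*Proof of Lemma 3:* Fix a real $u$. Boundedness gives $\ln\mathbb Ee^{u\epsilon\xi_i}=\frac12u^2\epsilon^2\operatorname{Var}\xi_i+O(\epsilon^3)$. Since $s/(n\epsilon)=\epsilon$, it follows that

$$s^{-1}\ln\mathbb Ee^{su\Xi}\to u^2\tau^2/2.$$

The Gärtner–Ellis theorem [17, Theorem 2.3.6] states that, if this limit is finite and differentiable on the real line, then $\Xi$ obeys a large deviation principle at speed $s$ whose rate function is the Legendre transform of the limit. For $\tau>0$, that transform is $t^2/(2\tau^2)$, which proves (a). For $\tau=0$, (a) follows from the Chernoff bound with $|u|$ arbitrarily large.

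For (b), let $h(u)$ be the quantile of $\Xi$ at level $\Pr[\Gamma\le u]$. Then $h$ is nondecreasing, and $h(\Gamma)$ has the law of $\Xi$.

For fixed $u>0$, we have $\Pr[\Gamma>u]=e^{-s(u^2/2+o(1))}$. By (a), $\Pr[\Xi\ge t]$ is eventually smaller than this if $t>\tau u$, and eventually larger if $t<\tau u$. Hence $h(u)\to\tau u$. The case $u<0$ is symmetric, and monotonicity makes the convergence uniform on bounded intervals. Therefore, for every constant $k$ and all large $n$,

$$\Pr[|h(\Gamma)-\tau\Gamma|>\eta]\le\Pr[|\Gamma|>k]\le2e^{-sk^2/2}.$$

This proves (b). Uniformity over a family follows by applying (a) and (b) to an arbitrary choice of one member for each $n$. ∎
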